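\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Dol}{D_{\mathrm{ol}}}
\newcommand{\Dack}{D_{\mathrm{ack}}}
\allowdisplaybreaks

\begin{document}

\title{Exact Limits of High-Probability Age of Information Guarantees Against a Constrained Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station updates $N$ users over $T$ slots, and an oblivious adversary blocks one user in each of at most $\alpha T$ slots. Randomized scheduling is known to reduce the expected age by a factor of order $N$. We determine how much of this gain survives when the bound on the average age must hold with probability $1-e^{-RT}$. For fixed $N$, $\alpha$ and $R>0$, the best bound over all scheduling algorithms is $D(R)\frac{T}{2N}+o(T)$. We give $D(R)$ as an explicit finite-dimensional maximum, both without and with acknowledgments. For large $N$, the coefficient of $T$ behaves as $\frac{R}{2\log N}$ and $\frac{R^2}{2\log^2 N}$, respectively, so the gain is only polylogarithmic. With sub-carriers, a bounded age can be guaranteed with probability $1-e^{-b}$ only if $b=O(\sqrt T)$, and we find the exact limit for $b=R\sqrt T$. The same formulas give the minimax expected age when $RT$, respectively $R\sqrt T$, nats about the scheduler's random seed leak to the adversary.
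\end{abstract}

\section{Introduction}
The \emph{age of information} measures the time since a receiver last obtained a fresh update \cite{kaul,survey}. An intentional jammer can exploit any predictable schedule, so a network that wants a low age under jamming has to randomize. The resulting guarantee is usually an expectation, and it presumes that the random choices are secret. A safety-critical system needs a guarantee that almost never fails, and that degrades in a known way if some secrecy is lost. In this paper, we find the limits of such guarantees.

Banerjee and Ulukus \cite{source} introduced the model that we study: a base station serves $N$ users, and an adversary blocks at most $\alpha T$ of $T$ slots. They show that the age is at least $\frac{\alpha^2T}{2}$ for deterministic algorithms, and that the expected age is at least $\frac{\alpha^2T}{2N}$ for randomized ones. Uniform random scheduling attains the order $T/N$, and the worst attack on it is one consecutive block on one user. With sub-carriers, the expected age stays bounded as $T$ grows. References \cite{game,fresh} study the equilibria of this model over stationary policies. Reference \cite{power} treats per-slot power constraints and analyzes max-age scheduling with random sub-carriers. All of these works concern the expected age against an adversary with no advance knowledge of the random choices. Tail exponents of the age are studied in \cite{srivastava,yeh}, for stochastic channels with no adversary.

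Our two criteria come from information-theoretic secrecy. References \cite{issa,weinberger} measure secrecy by the exponent of the probability of a successful guess. Reference \cite{henchman} gives the eavesdropper a rate-limited helper, or equivalently a list of guesses. Reference \cite{langberg} studies coding against a jammer with limited knowledge of the codeword. In our problem, the object being guessed is the schedule. The base station chooses its whole distribution, and the damage is quadratic in the lengths of the outages rather than additive over slots.

In this paper, we prove lower bounds for all scheduling algorithms, and give algorithms that match them as $T\to\infty$. Theorems~\ref{th:ol} and~\ref{th:ack} give the best guarantee at failure probability $e^{-RT}$ for every $R>0$, without and with acknowledgments. With acknowledgments, the two lower bounds of \cite{source} are the two ends of the resulting curve. For any fixed $R>0$, no algorithm retains the $1/N$ scaling. Theorem~\ref{th:sub} shows that the bounded age offered by sub-carriers extends to failure probabilities $e^{-R\sqrt T}$ and no further. To our knowledge, these trade-offs have not been determined before.

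The main difficulty is the lower bound without acknowledgments. A schedule may favor different users at different times. The adversary must then find one order of victims that respects both its blocking budget and its probability of success. We show that the solution of an assignment problem always provides such an order.

\section{System Model and Problem Formulation}
Fix $N\geq2$ and $0<\alpha<1$. In each slot $t=1,\ldots,T$, the base station (BS) transmits to one user. The adversary fixes a sequence $\sigma\in\{0,1,\ldots,N\}^T$ in advance, where $\sigma_t$ is the blocked user and $\sigma_t=0$ means no blocking. The sequence is \emph{feasible} if it has at most $\alpha T$ nonzero entries. A transmission fails if its user is blocked, and otherwise it updates that user. The ages start at $a_i(1)=1$. We have $a_i(t+1)=1$ if user $i$ is updated in slot $t$, and $a_i(t+1)=a_i(t)+1$ otherwise. The realized average age is
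\begin{align}
A=\frac{1}{NT}\sum_{t=1}^T\sum_{i=1}^N a_i(t).
\end{align}

An algorithm $\pi$ has an arbitrary random seed $\omega$, and it is deterministic once $\omega$ is fixed. An \emph{open-loop} algorithm bases its choices on $\omega$ alone. An algorithm \emph{with acknowledgments} also knows which of its earlier transmissions failed. As in Lemmas~1 and~2 of \cite{source}, the adversary knows $\pi$. For either class of algorithms, define
\begin{align}
A^*(b)&=\inf\{x:\text{ some $\pi$ has }\mathbb P(A>x)\leq e^{-b}\text{ for every feasible }\sigma\},\\
\Delta^*(b)&=\inf_\pi\ \max_{|\mathcal L|\leq e^b}\ \mathbb E\Big[\max_{\sigma\in\mathcal L}A\Big],
\end{align}
where $\mathcal L$ ranges over nonempty lists of feasible sequences. Thus, $A^*(b)$ is the best high-probability guarantee against the adversary of \cite{source}. The quantity $\Delta^*(b)$ is the minimax expected age when a spy sees $\omega$ and sends $b$ nats to the adversary before the first slot.

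Logarithms are natural, $h$ is the binary entropy function, and $o(\cdot)$ refers to $T\to\infty$. We use the standard type bounds \cite{ck}: the multinomial coefficient for $n$ items in $d$ classes with proportions $p$ lies between $(n+1)^{-d}e^{nH(p)}$ and $e^{nH(p)}$, where $H$ is the entropy.

We now define the functions that appear in the answer. For $0\leq s\leq\rho\leq1$ and $\mu\in[0,\infty)^N$, let
\begin{align}
g(s,\rho)=h(s)-\rho\, h(s/\rho),\qquad r_k(s,\rho)=s\log k+g(s,\rho),\qquad \Phi(\mu)=\sum_{k=1}^N(\mu_k+\cdots+\mu_N)^2,
\end{align}
with $g(0,0)=0$. Then, with sums over $k=1,\ldots,N$,
\begin{align}
\Dol(R)&=\max\Big\{\Phi(\mu):\ \rho_k\in[\tfrac kN,1],\ \sum_k\mu_k\leq1,\ \sum_k\mu_k\rho_k\leq\alpha,\ \sum_k\mu_kr_k(\tfrac kN,\rho_k)\leq R\Big\},\label{eq:Dol}\\
\Dack(R)&=\max\Big\{\Phi(\mu):\ \sum_k\mu_k\leq\alpha,\ \sum_k\mu_k\log k\leq R\Big\}.\label{eq:Dack}
\end{align}
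Here, $\mu_k$ is the fraction of time in which $k$ users are cut off, and $\rho_k$ is the density of blocked slots during that time. Scaling $\mu$ shows that both functions satisfy $D(R)\leq D(R')\leq(R'/R)^2D(R)$ for $0<R<R'$. Hence, both are continuous on $(0,\infty)$.

\section{Analysis of Age}
Two short lemmas are used throughout. Lemma~\ref{lem:red} lets us treat $A^*$ and $\Delta^*$ together. It is the usual pairing of random covering with a union bound; compare \cite{henchman}. Lemma~\ref{lem:out} relates the age to $\Phi$.

\begin{lemma}\label{lem:red}
(i) Suppose that a random feasible $\sigma$ gives $A\geq x$ with probability at least $e^{-b'}$ against every deterministic algorithm in the class. Then, for $b>b'$, we have $A^*(b)\geq x$ and $\Delta^*(b)\geq x\big(1-\exp(-\lfloor e^b\rfloor e^{-b'})\big)$.

(ii) Suppose that an algorithm has $\mathbb P(A>x)\leq e^{-b'}$ for every feasible $\sigma$. Then, for $b\leq b'$, we have $A^*(b)\leq x$ and $\Delta^*(b)\leq x+Te^{b-b'}$.
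\end{lemma}

\begin{proof}
(i) Fix $\pi$. Averaging over $\omega$ shows that some fixed $\sigma$ has $\mathbb P(A\geq x)\geq e^{-b'}$. Next, draw a list of $\lfloor e^b\rfloor$ independent sequences. For each $\omega$, the probability that none gives $A\geq x$ is at most $\exp(-\lfloor e^b\rfloor e^{-b'})$. Some fixed list does at least as well as the random one. (ii) The first bound is the definition. The second follows from a union bound over the list and $A\leq T$.
\end{proof}

An \emph{outage} of a user is a maximal interval of slots in which that user is not updated.

\begin{lemma}\label{lem:out}
(i) Let $J_1,\ldots,J_N$ be adjacent intervals, in this order, with $|J_k|=\mu_kT$. Suppose that, for some ordering of the users and every $k$, none of the first $k$ users is updated in $J_k$. Then, $A\geq\frac{T}{2N}\Phi(\mu)$.

(ii) Trim each outage by deleting at most $w$ of its slots. Let $\mu_k$ be the fraction of slots that lie in exactly $k$ trimmed outages. Then, $A\leq\frac{T}{2N}\Phi(\mu)+w+\frac32$.
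\end{lemma}

\begin{proof}
An outage of length $L$ contributes $L(L+1)/2$ to $\sum_{i,t}(a_i(t)-1)$, or $L(L-1)/2$ if it ends at $T$. The lengths sum to at most $NT$. Hence,
\begin{align}
\frac{1}{2NT}\sum L^2\leq A\leq\frac{1}{2NT}\sum L^2+\frac32 .
\end{align}
In (i), the $k$th user has an outage containing $J_k\cup\cdots\cup J_N$, which gives the claim. In (ii), the trimmed lengths $L'$ satisfy $\sum(L^2-L'^2)\leq2wNT$. Let $k_t$ be the number of trimmed outages containing $t$. Counting pairs of slots gives $\sum L'^2\leq\sum_{t,t'}\min(k_t,k_{t'})=T^2\Phi(\mu)$.
\end{proof}

Consider the attack in Lemma~\ref{lem:out}(i) against a fixed schedule. Let $p^k$ be the vector of service frequencies in $J_k$, and let $s_k$ be its mass on the first $k$ users. The adversary would like an ordering with $s_k\leq k/N$ for all $k$. Such an ordering need not exist, as $p^1=(0,\frac12,\frac12)$ and $p^2=(1,0,0)$ show. A random ordering has $\mathbb E[s_k]=k/N$, but this does not yield one ordering that meets two constraints. The next lemma finds one ordering that meets a whole cone of linear constraints.

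Let $o_k=\frac{k}{N-k}$. We call $c\in[0,\infty)^{N-1}$ \emph{admissible} if $c_k$ is nonincreasing and $o_kc_k$ is nondecreasing in $k$.

\begin{lemma}\label{lem:order}
Let $v^1,\ldots,v^{N-1}\in\mathbb R^N$ each have zero sum. For an ordering of the users, let $z_k$ be the sum of the entries of $v^k$ over the first $k$ users. There is an ordering such that $\sum_kc_kz_k\leq0$ for every admissible $c$.
\end{lemma}

\begin{proof}
Choose an ordering that minimizes $\sum_k(N-k)z_k$, and relabel the users so that it is $1,\ldots,N$. For an $N\times N$ matrix $P$, put $z_k(P)=\sum_{j\leq k}\sum_iP_{ji}v^k_i$. Every doubly stochastic matrix is a convex combination of permutation matrices \cite{birkhoff}. Thus, the identity $I$ minimizes $\sum_k(N-k)z_k(P)$ over all doubly stochastic $P$.

Let $c$ be admissible. For $1\leq k<N$, set $W_{ki}=-c_k$ if $i\leq k$, and $W_{ki}=o_kc_k$ if $i>k$. Set $W_{0i}=W_{Ni}=0$, and $M_{ki}=W_{ki}-W_{k-1,i}$ for $1\leq k\leq N$. All rows and columns of $M$ sum to zero, and its off-diagonal entries are nonnegative by admissibility. Hence, $P=I+\epsilon M$ is doubly stochastic for small $\epsilon>0$. Since $v^k$ has zero sum,
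\begin{align}
z_k(P)=z_k+\epsilon\sum_iW_{ki}v_i^k=z_k-\epsilon\,\frac{N}{N-k}\,c_kz_k .
\end{align}
The minimality of $I$ now gives $-\epsilon N\sum_kc_kz_k\geq0$.
\end{proof}

To use Lemma~\ref{lem:order}, we bound the adversary's cost by affine functions with admissible slopes. The function $g$ is continuous, $g(0,\rho)=g(s,1)=0$, and
\begin{align}\label{eq:deriv}
\frac{\partial g}{\partial s}=\log\frac{1-s}{\rho-s},\qquad\frac{\partial g}{\partial\rho}=\log\Big(1-\frac s\rho\Big).
\end{align}
Thus, $g$ is nonnegative and convex in each variable separately. For a price $\lambda>0$ per blocked slot, let $G_\lambda(s)=\min_{\rho\in[s,1]}\{g(s,\rho)+\lambda\rho\}$. With $u=1-e^{-\lambda}$, the minimizer is $\rho=\min(1,s/u)$, and
\begin{align}\label{eq:G}
G_\lambda(s)=\begin{cases}h(s)+s\log(e^\lambda-1),&s\leq u,\\ \lambda,&s\geq u.\end{cases}
\end{align}
This function is concave on $[0,1]$ and differentiable on $(0,1)$. In the following lemma, it is essential that $\beta_k$ does not depend on $\lambda$.

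\begin{lemma}\label{lem:slope}
Let $1<\kappa<N$, and put $\bar s_k=k/N$, $\bar\rho_k=\min(1,k/\kappa)$ and $\beta_k=\log\max(k,\kappa)$. For every $\lambda>0$, there is an admissible $c$ such that, for all $1\leq k<N$ and $s\in[0,1]$,
\begin{align}\label{eq:valid}
s\log k+G_\lambda(s)\leq r_k(\bar s_k,\bar\rho_k)+\lambda\bar\rho_k+\beta_kc_k(s-\bar s_k).
\end{align}
\end{lemma}

\begin{proof}
Call $\gamma$ \emph{valid} for $k$ if (\ref{eq:valid}) holds for all $s$ with $\gamma$ in place of $\beta_kc_k$. The valid numbers form an interval. Define
\begin{align}
u_k=\frac{\bar s_k}{\bar\rho_k}=\frac{\max(k,\kappa)}{N},\quad\lambda_k=-\log(1-u_k),\quad\theta_k=\frac{1-\bar\rho_k}{1-\bar s_k},\quad F_k(\lambda)=\log\big(k+(\kappa-k)^+e^\lambda\big).
\end{align}
The function $F_k$ is convex and nondecreasing, with $F_k(0)=\beta_k$ and $F_k'(\lambda_k)=\theta_k$. Also, $\theta_k$ lies in $[0,1]$ and is nonincreasing in $k$. Put
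\begin{align}
\gamma_k^-&=F_k(\min(\lambda,\lambda_k))+\theta_k(\lambda-\lambda_k)^+,\\
\gamma_k^+&=F_k(\min(\lambda,\lambda_k))+(\lambda-\lambda_k)^+/u_k .
\end{align}

\emph{Step 1: both $\gamma_k^-$ and $\gamma_k^+$ are valid.} We first show that $F_k(\lambda)$ is valid. If $k\geq\kappa$, this is the inequality $G_\lambda\leq\lambda$. If $k<\kappa$, the concave function $G_\lambda$ touches the convex function $g(\cdot,\bar\rho_k)+\lambda\bar\rho_k$ from below at $s=(1-e^{-\lambda})\bar\rho_k$. By (\ref{eq:deriv}), their common tangent has slope $F_k(\lambda)-\log k$. It lies above $G_\lambda$ everywhere, and at $\bar s_k$ it is at most $g(\bar s_k,\bar\rho_k)+\lambda\bar\rho_k$. So $F_k(\lambda)$ is valid. This settles $\lambda\leq\lambda_k$, and it also settles $\gamma_k^-$ when $k\geq\kappa$.

Now let $\lambda>\lambda_k$. For $k<\kappa$, take $\rho(s)=1-\theta_k(1-s)\in[s,1]$. Then,
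\begin{align}\label{eq:b1}
G_\lambda(s)\leq g(s,\rho(s))+\lambda\rho(s)=h(\rho(s))-(1-s)h(\theta_k)+\lambda\rho(s).
\end{align}
For any $k$, taking $\rho=\min(1,s/u_k)$ gives
\begin{align}\label{eq:b2}
G_\lambda(s)\leq G_{\lambda_k}(s)+(\lambda-\lambda_k)s/u_k .
\end{align}
The right sides of (\ref{eq:b1}) and (\ref{eq:b2}) are concave in $s$, and both equal $g(\bar s_k,\bar\rho_k)+\lambda\bar\rho_k$ at $\bar s_k$. By (\ref{eq:deriv}) and (\ref{eq:G}), their derivatives there are $\gamma_k^--\log k$ and $\gamma_k^+-\log k$, respectively. Their tangents at $\bar s_k$ prove validity.

\emph{Step 2: for $1\leq i\leq k<N$,}
\begin{align}\label{eq:comp}
o_i\gamma_i^-/\beta_i\leq o_k\gamma_k^+/\beta_k .
\end{align}
For $i=k$, this follows from $\theta_k\leq1/u_k$. For $i\geq\kappa$, the left side is $o_i$ and the right side is at least $o_k$. So assume $i<\kappa$ and $i<k$. Note that
\begin{align}\label{eq:odds}
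\frac{o_k}{o_i}=1+\frac{N(k-i)}{i(N-k)} .
\end{align}

In the first case, $k<\kappa$, so that $\beta_i=\beta_k$ and $\lambda_i=\lambda_k$. For $\lambda\leq\lambda_k$, we have $\tau=e^\lambda-1\leq\frac{\kappa}{N-\kappa}$, and therefore
\begin{align}
F_i(\lambda)-F_k(\lambda)\leq\frac{(k-i)\tau}{\kappa+(\kappa-k)\tau}\leq\frac{k-i}{N-k}\leq\frac{N(k-i)}{i(N-k)}F_k(\lambda).
\end{align}
The last step uses $F_k\geq\log k\geq1-1/k\geq i/N$. With (\ref{eq:odds}), this gives (\ref{eq:comp}). The inequality persists for $\lambda>\lambda_k$, because $o_i\theta_i\leq o_k/u_k$.

In the second case, $k\geq\kappa$. Here, $i(\kappa-i)\leq(k-i)(\kappa-1)$, since both sides are affine in $\kappa$ and the inequality holds at $\kappa=i$ and $\kappa=k$. As $1-1/\kappa\leq\log\kappa$, we get $\frac{\kappa-i}{\kappa}\leq\frac{k-i}{i}\log\kappa$. For $\lambda\leq\lambda_k$, the convexity of $F_i$ and $e^{\lambda_k}-1=o_k$ give
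\begin{align}
\gamma_i^-\leq F_i(\lambda)\leq F_i(\lambda_k)\leq\log\kappa+\frac{\kappa-i}{\kappa}\,o_k\leq\frac{o_k}{o_i}\log\kappa ,
\end{align}
which is (\ref{eq:comp}). For $\lambda\geq\lambda_k$, both sides of (\ref{eq:comp}) are affine in $\lambda$, so it suffices to compare their slopes. We use $i<\kappa$, $\theta_i\leq\theta_1=\frac{N(\kappa-1)}{\kappa(N-1)}$, and the fact that $\frac{x-1}{\log x}$ is increasing:
\begin{align}
\frac{o_i\theta_i}{\log\kappa}\leq\frac{N}{(N-i)(N-1)}\cdot\frac{\kappa-1}{\log\kappa}\leq\frac{N}{(N-k)\log k}=\frac{o_k}{u_k\beta_k}.
\end{align}

\emph{Step 3: the choice of $c$.} Let $c_k=o_k^{-1}\max_{i\leq k}o_i\gamma_i^-/\beta_i$. By (\ref{eq:comp}), $\gamma_k^-\leq\beta_kc_k\leq\gamma_k^+$, so $\beta_kc_k$ is valid. By construction, $o_kc_k$ is nondecreasing. For $k<\kappa$, the ratio $\gamma_k^-/\beta_k$ is at least $1$ and is nonincreasing in $k$. For $k\geq\kappa$, it equals $1$. Hence, $c_{k+1}=\max(o_kc_k/o_{k+1},\ \gamma_{k+1}^-/\beta_{k+1})\leq c_k$, and $c$ is admissible.
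\end{proof}

Combining the last two lemmas, we show that no profile of service frequencies is harder to attack than the uniform one.

\begin{lemma}\label{lem:key}
Let $\mu_k\geq0$ and $\bar\rho_k\in[k/N,1]$, and let $p^k$ be a probability vector on the users, for $k=1,\ldots,N$. There are an ordering of the users and numbers $\rho_k\in[s_k,1]$, where $s_k$ is the mass of $p^k$ on the first $k$ users, such that
\begin{align}\label{eq:key}
\sum_k\mu_k\rho_k\leq\sum_k\mu_k\bar\rho_k\qquad\text{and}\qquad\sum_k\mu_kr_k(s_k,\rho_k)\leq\sum_k\mu_kr_k(\tfrac kN,\bar\rho_k).
\end{align}
\end{lemma}

\begin{proof}
Denote the two right sides by $\bar\alpha$ and $\bar R$. By continuity, some $\kappa\in[1,N]$ has $\sum_k\mu_k\min(1,k/\kappa)=\bar\alpha$. Suppose first that $1<\kappa<N$. The value $\min(1,k/\kappa)$ minimizes $g(k/N,\rho)+\lambda\rho$ when $1-e^{-\lambda}=\kappa/N$. Thus, replacing every $\bar\rho_k$ by $\min(1,k/\kappa)$ keeps $\bar\alpha$ and does not increase $\bar R$. We make this replacement.

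Apply Lemma~\ref{lem:order} to $v_i^k=\mu_k\beta_k(p_i^k-1/N)$, for which $z_k=\mu_k\beta_k(s_k-k/N)$. This fixes one ordering. Evaluate (\ref{eq:valid}) at $s_k$, multiply by $\mu_k$, and sum. Since $s_N=\bar\rho_N=1$, we obtain
\begin{align}\label{eq:dual}
\min_{\rho_k\in[s_k,1]}\ \sum_{k=1}^N\mu_k\big(r_k(s_k,\rho_k)+\lambda\rho_k\big)\leq\bar R+\lambda\bar\alpha\qquad\text{for every }\lambda>0.
\end{align}
Consider the set of points in the plane that dominate $\big(\sum_k\mu_kr_k(s_k,\rho_k),\sum_k\mu_k\rho_k\big)$ coordinatewise for some $\rho$. It is closed and convex. If it did not contain $(\bar R,\bar\alpha)$, a linear functional with nonnegative coefficients would separate the two strictly. As $\rho$ ranges over a compact set, we could perturb both coefficients to be positive. This contradicts (\ref{eq:dual}), so (\ref{eq:key}) holds.

If $\kappa\in\{1,N\}$, then $\bar\rho_k=\min(1,k/\kappa)$ already holds whenever $\mu_k>0$. Approach $\kappa$ from inside $(1,N)$, along a sequence on which the ordering is constant and $\rho$ converges. Then, (\ref{eq:key}) passes to the limit.
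\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:ol}
For open-loop algorithms and every $R>0$,
\begin{align}
\lim_{T\to\infty}\frac{A^*(RT)}{T}=\lim_{T\to\infty}\frac{\Delta^*(RT)}{T}=\frac{\Dol(R)}{2N}.
\end{align}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $(\mu,\bar\rho)$ attain (\ref{eq:Dol}), and take adjacent intervals $J_k$ of lengths $n_k=\lfloor\mu_kT\rfloor$. The adversary draws a uniform ordering of the users. It also draws a uniform integer vector $j$ with $0\leq j_k\leq n_k$ and $\sum_kj_k\leq\alpha T$. It then selects $j_k$ slots of $J_k$ uniformly. In each selected slot, it blocks one of the first $k$ users, uniformly and independently.

Fix any deterministic schedule. Apply Lemma~\ref{lem:key} to its service frequencies in the intervals $J_k$, with weights $n_k/T$; empty intervals play no role. With probability at least $1/(N!(T+1)^N)$, the adversary draws the ordering of the lemma and the vector $j_k=\lfloor\rho_kn_k\rfloor$. This vector is allowed by the first inequality in (\ref{eq:key}). Moreover, $j_k\geq s_kn_k$, because $s_kn_k$ is an integer. Given these draws, all $s_kn_k$ transmissions to the first $k$ users in $J_k$ fail with probability
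\begin{align}
\frac{\binom{j_k}{s_kn_k}}{\binom{n_k}{s_kn_k}}\,k^{-s_kn_k}\geq(T+1)^{-2}e^{-n_kr_k(s_k,\,j_k/n_k)}\geq e^{-n_kr_k(s_k,\rho_k)-o(T)} .
\end{align}
The $o(T)$ term is uniform over schedules, since $r_k$ is uniformly continuous. Multiply over $k$, and use the second inequality in (\ref{eq:key}) and Lemma~\ref{lem:out}(i). Against every schedule,
\begin{align}\label{eq:low}
\mathbb P\Big(A\geq\tfrac{T}{2N}\Dol(R)-o(T)\Big)\geq e^{-RT-o(T)} .
\end{align}

\emph{Upper bound.} The BS divides time into frames of length $w=Nm$, where $m=\lceil\sqrt T\rceil$. In each frame, independently, it serves every user $m$ times in a uniformly random order. It acts arbitrarily in a final incomplete frame.

Fix $\sigma$, a complete frame with $\rho w$ blocked slots, and a set of $k\geq1$ users. The placement of these users in the frame is uniform over at least $(w+1)^{-N-1}e^{w[h(k/N)+(k/N)\log k]}$ possibilities. If none of them is updated, their $km$ slots form a subset of the blocked slots. This subset determines the placement, because $\sigma$ names the user in each of its slots. There are $\binom{\rho w}{km}$ subsets. Hence, the event requires $\rho\geq k/N$, and its probability is at most
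\begin{align}
(w+1)^{N+1}e^{-wr_k(k/N,\,\rho)} .
\end{align}

Let $k(f)$ be the number of users that are not updated in complete frame $f$, and let $\rho(f)$ be the blocked fraction of that frame. There are at most $2^{NT/w}$ choices for the sets of such users in all frames. By a union bound, except with probability $e^{-RT+O(\sqrt T\log T)}$,
\begin{align}\label{eq:good}
w\sum_{f:\,k(f)\geq1}r_{k(f)}\big(k(f)/N,\rho(f)\big)\leq RT .
\end{align}
Let $\mu_k$ be the fraction of the horizon covered by frames with $k(f)=k$. Let $\rho_k$ be the average of $\rho(f)$ over these frames, or $1$ if there are none. Under (\ref{eq:good}), the convexity of $r_k$ in $\rho$ makes $(\mu,\rho)$ feasible in (\ref{eq:Dol}). Trim each outage to the complete frames that it contains, which deletes at most $2w$ slots. By Lemma~\ref{lem:out}(ii), for every feasible $\sigma$,
\begin{align}\label{eq:up}
\mathbb P\Big(A>\tfrac{T}{2N}\Dol(R)+o(T)\Big)\leq e^{-RT+o(T)} .
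\end{align}

Finally, apply Lemma~\ref{lem:red} with (\ref{eq:low}) at a rate slightly below $R$, and with (\ref{eq:up}) at a rate slightly above $R$. The continuity of $\Dol$ completes the proof.
\end{proof}

With acknowledgments, the BS can concentrate on the users that are cut off. The adversary must then pay for every slot of a long outage, and must also guess which victim is being served.

\begin{theorem}\label{th:ack}
For algorithms with acknowledgments and every $R>0$,
\begin{align}
\lim_{T\to\infty}\frac{A^*(RT)}{T}=\lim_{T\to\infty}\frac{\Delta^*(RT)}{T}=\frac{\Dack(R)}{2N}.
\end{align}
\end{theorem}

\begin{proof}
Let $\mu$ attain (\ref{eq:Dack}), and take adjacent intervals $J_k$ of lengths $\lfloor\mu_kT\rfloor$. In every slot of $J_k$, the adversary blocks an independent uniform user from $\{1,\ldots,k\}$. Whatever the past, none of these $k$ users is updated in that slot with probability at least $1/k$. Thus, the hypothesis of Lemma~\ref{lem:out}(i) holds with probability at least $e^{-RT}$. This gives (\ref{eq:low}) with $\Dack$.

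For the upper bound, let $w=\lceil\sqrt T\rceil$, and call a user \emph{stale} if its age exceeds $w$. Let $m_t$ be the number of stale users in slot $t$. If $m_t\geq1$, the BS serves a uniformly chosen stale user; otherwise, it serves a user of maximum age. Each update of a stale user ends an outage of length at least $w$, so there are at most $NT/w$ such updates.

Fix $\sigma$. Put $\xi_t=1$ if $m_t=0$. Otherwise, put $\xi_t=m_t$ after a failure and $\xi_t=1/T$ after a success. Given the past, a failure has probability at most $1/m_t$, so $\xi_t$ has mean at most $1+1/T$. Hence, $\mathbb E\prod_t\xi_t\leq e$. Let $\mu'_k$ be the fraction of slots that fail with $m_t=k$. By Markov's inequality,
\begin{align}
\mathbb P\Big(\sum_k\mu'_k\log k>R\Big)\leq e\,T^{NT/w}e^{-RT}=e^{-RT+o(T)} .
\end{align}
Also, $\sum_k\mu_k'\leq\alpha$, since every failed slot is blocked. Trim the first $w$ slots from each outage. The vector $\mu$ of Lemma~\ref{lem:out}(ii) differs from $\mu'$ only through the slots in which a stale user is updated. So $\|\mu-\mu'\|_1\leq N/w$, and (\ref{eq:up}) holds with $\Dack$. We conclude as in Theorem~\ref{th:ol}.
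\end{proof}

\section{Modified System Model: Sub-Carriers}
We turn to the second model of \cite{source}. In each slot, the BS chooses a user and one of $K\geq2$ sub-carriers. Now $\sigma_t$ names a sub-carrier, and a transmission fails if it uses that sub-carrier. The budget $\alpha T$ and the definitions of $A^*$ and $\Delta^*$ are unchanged. An outage of length of order $\sqrt T$ already adds a constant to $A$, so the relevant scale is $b=R\sqrt T$.

\begin{theorem}\label{th:sub}
In the model with sub-carriers, for every $R>0$, both $A^*(R\sqrt T)$ and $\Delta^*(R\sqrt T)$ converge as $T\to\infty$ to
\begin{align}
&\frac{N+1}{2}+\frac{\alpha N}{K-1}+\frac{NR^2}{2\log^2K}&&\text{for open-loop algorithms,}\\
&\frac{N+1}{2}+\frac{\alpha(N+1)}{2(K-1)}+\frac{R^2}{2\log^2K}&&\text{with acknowledgments.}
\end{align}
In particular, $A^*(b)$ and $\Delta^*(b)$ tend to infinity whenever $b/\sqrt T\to\infty$.
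\end{theorem}

\begin{proof}
Write either limit as $V+\frac{\eta R^2}{2\log^2K}$, where $\eta=N$ in the open-loop case and $\eta=1$ with acknowledgments. Let $q=1/K$. We expand the age over windows, in the manner of the trains of \cite{source}. Let $U_\ell(t)$ be the number of users with $a_i(t)>\ell$. It is zero for $t\leq\ell$, and otherwise it counts the users not updated in the $\ell$ slots before $t$. The average age with all ages truncated at $w$ is
\begin{align}
A_w=\frac1{NT}\sum_{t=1}^T\sum_{\ell=0}^{w-1}U_\ell(t).
\end{align}

\emph{Lower bound.} The adversary blocks independent uniform sub-carriers in the first $\lfloor\alpha T\rfloor$ slots. Against any deterministic algorithm, these slots fail independently with probability $q$. Let $n=\lfloor R\sqrt T/\log K\rfloor$. With acknowledgments, let $E$ be the event that the first $n$ slots fail. In the open-loop case, some user is scheduled at most $n$ times in the first $Nn$ slots, and we let $E$ be the event that all of those transmissions fail. In both cases, $\mathbb P(E)\geq e^{-R\sqrt T}$. On $E$, the first $Nn$ slots contribute at least $\eta n^2/(2T)$ to $A$.

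Now consider the later slots. A window with $S$ successes has $U_\ell(t)\geq(N-S)^+\geq(N-\ell)^+$, and $\sum_\ell(N-\ell)^+=N(N+1)/2$. For a fully blocked window, $S$ is binomial, and
\begin{align}\label{eq:sum1}
\sum_{\ell\geq0}\mathbb E\big(N-\mathrm{Bin}(\ell,1-q)\big)^+=\sum_{j=1}^N\frac{j}{1-q}=\frac{N(N+1)}{2}\Big(1+\frac1{K-1}\Big).
\end{align}
This is the known total age of max-age scheduling under constant jamming \cite{power}; see also \cite{kadota}. In the open-loop case, a fully blocked window that serves user $i$ exactly $\ell_i$ times has $\mathbb EU_\ell(t)=\sum_iq^{\ell_i}$. By convexity, this is smallest when the $\ell_i$ differ by at most one. With $\ell=jN+d$, these minima sum to
\begin{align}\label{eq:sum2}
\sum_{j\geq0}\sum_{d=0}^{N-1}\big((N-d)q^j+dq^{j+1}\big)=N\Big(\frac{N+1}{2}+\frac{N}{K-1}\Big).
\end{align}

Given $\epsilon>0$, fix a large constant $w$. Sum over $\ell<w$ and $t>Nn+w$ the variables $(N-S)^+$ with acknowledgments, or $U_\ell(t)$ in the open-loop case, and divide by $NT$. By (\ref{eq:sum1}) and (\ref{eq:sum2}), the mean is at least $V-\epsilon$ for large $T$. Each term is bounded and depends only on the $w$ outcomes before $t$. So the sum is independent of $E$, and its variance is $O(1/T)$ uniformly over algorithms. Thus, for large $T$,
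\begin{align}\label{eq:sublow}
\mathbb P\Big(A\geq V+\frac{\eta R^2}{2\log^2K}-3\epsilon\Big)\geq\frac12e^{-R\sqrt T}.
\end{align}

\emph{Upper bound.} The BS uses an independent uniform sub-carrier in each slot and serves the users cyclically. In the open-loop case, it moves to the next user in every slot. With acknowledgments, it moves only after a success. Fix $\sigma$. The slots fail independently, with probability $q$ if blocked and $0$ otherwise.

We first show that $\mathbb EA\leq V$. With acknowledgments, $U_\ell(t)=(N-S)^+$ for $t>\ell$. If the window contains $j$ blocked slots, the mean is $\phi_\ell(j)=\mathbb E(N-\ell+\mathrm{Bin}(j,q))^+$, which is convex and nondecreasing in $j$. So $\phi_\ell(j)\leq\phi_\ell(0)+\frac j\ell(\phi_\ell(\ell)-\phi_\ell(0))$ for $\ell\geq1$. The fractions $j/\ell$ sum over $t$ to at most $\alpha T$, and (\ref{eq:sum1}) gives the claim.

In the open-loop case, $a_i(t)$ is at most its value with no failures, plus $N$ times the length of the current run of failed transmissions to user $i$. The first parts average to at most $(N+1)/2$. The run length is zero unless the last transmission to $i$ was in a blocked slot, and then its mean is at most $1/(K-1)$. Each blocked slot is the last transmission for at most $N$ pairs $(i,t)$. This again gives $\mathbb EA\leq V$.

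Let $w=\lceil T^{1/10}\rceil$. Changing one outcome changes $A_w$ by at most $\delta=w^2/T$. By McDiarmid's inequality \cite{mcdiarmid}, a function of $T$ independent variables with this property exceeds its mean by $\epsilon$ with probability at most $\exp(-2\epsilon^2/(T\delta^2))$. Hence,
\begin{align}\label{eq:short}
\mathbb P(A_w>V+\epsilon)\leq e^{-\Omega(T^{3/5})}.
\end{align}

Call an outage \emph{long} if its length $L$ is at least $w$. Then, $A-A_w\leq\frac1{2NT}\sum_{\mathrm{long}}L^2$. In the open-loop case, mark all transmissions to a user during its long outages. Such an outage contains at least $L/N-1$ of them, and they form an arithmetic progression. With acknowledgments, mark all failed slots in long outages. Such an outage contains at most $N-1$ successes, so it has at least $L-N$ marked slots, which form at most $N$ intervals. Let $Z$ be the number of marked slots. The long outages have total length at most $(1+o(1))NZ$ in the first case, and at most $(1+o(1))Z$ per user in the second. Therefore,
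\begin{align}\label{eq:long}
A-A_w\leq(1+o(1))\,\frac{\eta Z^2}{2T}.
\end{align}
In both cases, the marked set is a union of at most $CZ/w$ arithmetic progressions, where $C$ depends only on $N$. There are at most $T^3$ progressions, and all marked slots fail. So $\mathbb P(Z=z)\leq T^{3Cz/w}K^{-z}=K^{-(1-o(1))z}$, uniformly in $z$. Summing over $z>(1+\epsilon)R\sqrt T/\log K$, and using (\ref{eq:short}) and (\ref{eq:long}), we get for large $T$
\begin{align}\label{eq:subup}
\mathbb P\Big(A>V+\frac{\eta(1+\epsilon)^2R^2}{2\log^2K}+2\epsilon\Big)\leq e^{-(1+\epsilon/2)R\sqrt T}.
\end{align}

Apply Lemma~\ref{lem:red} with (\ref{eq:subup}), and with (\ref{eq:sublow}) at a rate slightly below $R$. Letting $\epsilon\to0$ and that rate tend to $R$ gives the limits. The last assertion follows since $A^*$ and $\Delta^*$ are nondecreasing in $b$.
\end{proof}

\section{Discussion}
We first look at the ends of the curves without sub-carriers. As $R\to0$, both $\Dol(R)$ and $\Dack(R)$ tend to $\alpha^2$, which gives the randomized bound $\frac{\alpha^2T}{2N}$ of \cite{source}. For $R\geq\alpha\log N$, we have $\Dack(R)=N\alpha^2$, which gives the deterministic bound $\frac{\alpha^2T}{2}$ of \cite{source}. From that rate on, randomization gains nothing in the leading term for a BS with acknowledgments.

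Next, fix $R>0$ and let $N\to\infty$, after $T\to\infty$. Then,
\begin{align}\label{eq:largeN}
\frac{\Dol(R)}{2N}\sim\frac{R}{2\log N},\qquad\frac{\Dack(R)}{2N}\sim\frac{R^2}{2\log^2N}.
\end{align}
For the first relation, $x=\sum_kk\mu_k$ satisfies $\Phi(\mu)\leq x$, and $x\log x\leq NR$ by $g\geq0$ and Jensen's inequality. Conversely, $\mu_k=1$ and $\rho_k=\alpha$ with $k=\lfloor(1-\epsilon)NR/\log N\rfloor$ is feasible for large $N$. For the second relation, the triangle inequality gives
\begin{align}\label{eq:tri}
\sqrt{\Phi(\mu)}\leq\sum_k\mu_k\sqrt k .
\end{align}
For large $N$, this is at most $\alpha+R\sqrt N/\log N$ under the constraints of (\ref{eq:Dack}), and $\mu_N=R/\log N$ is feasible. In comparison, the uniform random algorithm of \cite{source} never serves $k$ given users with probability $(1-k/N)^T$. Taking the largest $k<N(1-e^{-R})$ shows that its guarantee is at least $(1-e^{-R}-1/N)\,T/2$. By (\ref{eq:largeN}), it is suboptimal by a factor of order $\log N$ even among open-loop algorithms.

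Finally, the open-loop curve has a simple form when $N\geq3$ and $\alpha\leq1/N$. By (\ref{eq:deriv}), for $\rho\geq k/N$,
\begin{align}
\sqrt k\;r_1\Big(\frac1N,\frac{\rho}{\sqrt k}\Big)=\int_0^{\sqrt k/N}\log\frac{\sqrt k-x}{\rho-x}\,dx\leq\int_0^{k/N}\log\frac{k(1-x)}{\rho-x}\,dx=r_k\Big(\frac kN,\rho\Big),
\end{align}
where we used $N\geq\sqrt k+1$ to compare the integrands. So $k$ victims for time $\mu_k$ can be replaced by one victim for time $\mu_k\sqrt k$, with the same budget and no larger rate. The total time is then at most $N\alpha\leq1$. By (\ref{eq:tri}) and the convexity of $r_1$ in $\rho$, a single victim is optimal. Hence, $\Dol(R)=m^2$, where $m$ is the largest number in $[\alpha,N\alpha]$ with
\begin{align}
m\,h\Big(\frac1N\Big)-\alpha\,h\Big(\frac{m}{N\alpha}\Big)\leq R .
\end{align}
Here, $m>\alpha$ for every $R>0$, and the attack scatters its blocked slots over an interval of length $mT$. Against the algorithm of Theorem~\ref{th:ol}, one consecutive block on one user yields only $\frac{\alpha^2T}{2N}+o(T)$. Thus, the consecutive attack, which \cite{source} proves optimal for the expected age of uniform random scheduling, is not optimal for our criteria.

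\section{Conclusion}
We found the best age guarantees that hold with very high probability against the constrained adversary of \cite{source}, and showed that they coincide asymptotically with the best expected age under leakage of the seed. Without sub-carriers, we determined the coefficient of $T$ at every exponential reliability level. At any fixed such level, the gain from randomization is of order $\log N$ without acknowledgments and $\log^2N$ with them. With sub-carriers, we determined the limiting age at failure probability $e^{-R\sqrt T}$, and showed that no algorithm keeps the age bounded at failure probability $e^{-b}$ when $b/\sqrt T\to\infty$.

\end{document}
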